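\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\mathit{col}}
\newcommand{\vtx}[1]{\langle #1\rangle}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\lev}{\mathit{lev}}

\title{Formats of Winning Strategies for Pushdown Games:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Fridman (2010) states that parity games and stair parity games given by deterministic pushdown machines of four types (general, visibly, realtime, one-counter) can be won by machines of the same type. We give a short proof of seven of these eight assertions and show that the eighth is false: there is a one-counter stair parity game whose winner has no one-counter winning strategy. Six assertions follow from one finite game and one construction that serves both players. The seventh, on one-counter parity games, follows from positional determinacy and Ramsey's theorem. No tree automata are used. We also obtain Fridman's negative results on blind and visibly one-counter games from a single example.
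\end{abstract}

\section{Introduction}

The interaction of a controller with its environment can be modelled as an infinite game between two players. \emph{Church's Problem} \cite{Church} asks who wins such a game, and for a machine that carries out a winning strategy. For regular specifications, B\"uchi and Landweber \cite{BL} showed that a finite automaton always suffices. Later work matched several subclasses of the regular specifications with corresponding subclasses of strategies \cite{RT,Sel}.

For parity games on pushdown graphs, Walukiewicz \cite{Wal} proved that the winner has a pushdown strategy. L\"oding, Madhusudan and Serre \cite{LMS} introduced the stair parity condition and solved pushdown games with this condition. Fridman \cite{Fri10} asked whether the strategy can inherit restrictions on the machine that presents the game. His Theorem~9 asserts that it can, under both winning conditions, for deterministic pushdown machines and for their visibly, realtime and one-counter variants.

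Two methods are known for results of this kind. The first, due to Kupferman and Vardi \cite{KV} and used in \cite{Fri10}, encodes the game by an alternating two-way tree automaton. This automaton is made one-way \cite{Var}, which involves determinizing $\omega$-automata, and the strategy is read off a regular accepted tree. The second is Walukiewicz's reduction to a finite game in which one player predicts how a pushed symbol will be popped; see \cite[Section~4]{FZ} for an account close to our setting. There a winning strategy of the predicting player is turned into a pushdown strategy. A further argument, leading from the pushdown game back to the finite game, shows that the winner can indeed win in the role of the predictor.

In this paper we shorten the second method. A small observation (Lemma~\ref{lem:set}) lets the same construction work for \emph{whichever} player wins the finite game, so the argument leading back is not needed. We treat the stair condition first, where a prediction is just a set of states, and we use no normal form. The strategy then makes one transition per move of the game, and the visibly and realtime cases follow by inspection. For one-counter parity games we make a positional strategy ultimately periodic by Ramsey's theorem.

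The theorem cannot be proved in full as printed, because its remaining assertion, on one-counter \emph{stair} parity games, is false. We give a counterexample with five states. We know of no earlier correction; our comparison is with \cite{Fri10}, and we have not examined the text of the later thesis \cite{Fri13}.

Section~\ref{sec:prelim} fixes the definitions and states the results. Section~\ref{sec:solve} contains the main construction, and Section~\ref{sec:proofs} goes through the formats.

\section{Preliminaries and Main Result}\label{sec:prelim}

We write $[k]=\{0,\dots,k-1\}$, and $\eps$ for the empty word. The definitions follow \cite{Fri10}.

\subsubsection*{Pushdown Games, Pushdown Strategies}

A \emph{deterministic pushdown machine} (DPDM) $\mathcal M$ has finite sets $Q$ of states, $\Sigma$ of letters and $\Gamma$ of stack symbols, an initial state $q_{in}$, and a bottom symbol $\bot\notin\Gamma$. Its transitions have the form $qA\xrightarrow{a}q'w$ with $a\in\Sigma\cup\{\eps\}$, where either $A\in\Gamma$ and $w\in\Gamma^*$, or $A=\bot$ and $w\in\Gamma^*\bot$. Such a transition leads from the configuration $(q,A\gamma)$ to $(q',w\gamma)$. For each $q,A,a$ there is at most one transition, and an $\eps$-transition from $qA$ excludes all other transitions from $qA$.

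The \emph{height} of $(q,\gamma)$ is $|\gamma|$. We view the stack as a pile of \emph{cells}. A transition with $w=\eps$ pops the top cell. Any other transition keeps that cell, writes the last symbol of $w$ into it, and creates $|w|-1$ cells above it.

A \emph{pushdown game} is given by a DPDM, a partition $Q=Q_0\cup Q_1$ and priorities $\col\colon Q\to[k]$. A play starts in $(q_{in},\bot)$, and Player~$i$ picks the next transition when the state is in $Q_i$. A player who cannot move loses. A time $t$ of an infinite play is a \emph{step} if the height never afterwards falls below the height at time $t$. Every infinite play has infinitely many steps. Under the \emph{parity condition}, Player~0 wins an infinite play iff the least priority seen infinitely often is even. Under the \emph{stair parity condition}, he wins iff the least priority seen at infinitely many steps is even.

In \cite{Fri10} a strategy is presented in either of two ways. One is a deterministic transducer that reads the opponent's letters and writes the player's own. The other is a family of deterministic acceptors $\mathcal A_a$ with disjoint languages, where $\mathcal A_a$ accepts the play prefixes after which $a$ is to be played. Our lower bounds apply to both.

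Our constructions give a DPDM that reads all letters of the play. Whenever the player has to choose a letter, it is in a state that prescribes this letter and has no $\eps$-transitions. This yields both presentations. For $\mathcal A_a$, declare final the states prescribing $a$. For the transducer, keep only the $a$-transitions in such states and let them write $a$ instead of reading it. As in \cite{Fri10}, the format of a transducer refers to the letter that a transition reads or writes.

\subsubsection*{Types of Pushdown Machines and Main Result}

A DPDM is \emph{realtime} if it has no $\eps$-transitions. A realtime DPDM is \emph{visibly} if $\Sigma$ is partitioned into calls, returns and internal letters, with the following effects. A call pushes one symbol and an internal letter leaves the stack alone, in both cases without inspecting the stack. A return inspects the top symbol and pops it, unless it is $\bot$. A game and a strategy for it use the same partition.

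A DPDM is \emph{one-counter} if $\Gamma=\{A\}$, and we then write $(q,n)$ for $(q,A^n\bot)$. It is moreover \emph{blind} if each transition available at counter value $0$ is available, with the same effect, at positive values.

\begin{theorem}\label{thm:main}
In each of the following games one of the players has a winning strategy of the stated format.
\begin{enumerate}
\item Parity and stair parity games given by a DPDM: a deterministic pushdown strategy.
\item Parity and stair parity games given by a visibly DPDM: a deterministic visibly strategy.
\item Parity and stair parity games given by a realtime DPDM: a deterministic realtime strategy.
\item Parity games given by a one-counter DPDM: a deterministic one-counter strategy.
\end{enumerate}
\end{theorem}

\noindent This is \cite[Theorem~9]{Fri10}, except that item~4 is claimed there for stair parity games too. That claim fails.

\begin{theorem}\label{thm:false}
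There is a stair parity game, given by a realtime one-counter DPDM, which Player~0 wins, but not with any deterministic one-counter strategy, even one with $\eps$-transitions.
\end{theorem}

\noindent We also reprove \cite[Theorem~10]{Fri10}. Its determinacy statements are covered by Theorem~\ref{thm:main}(1), and the rest by the following.

\begin{theorem}\label{thm:blind}
There is a game, given by a one-counter DPDM that is both blind and visibly, which Player~0 wins under either winning condition, but with no deterministic blind one-counter strategy and no deterministic visibly one-counter strategy.
\end{theorem}

\subsubsection*{Classical Tools}

We use three results without proof.
\begin{description}
\item[Positional determinacy \cite{EJ,Zie}.] In a parity game with finitely many priorities on a finite or countable graph with an initial vertex, one player has a winning strategy that depends only on the current vertex.
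\item[Ramsey's theorem \cite{Ram}.] If the pairs $m<n$ of positive integers are coloured with finitely many colours, then all pairs from some infinite set have the same colour.
\item[Parikh's theorem with quantifier elimination \cite{Par,Pre}.] Let $X\subseteq\mathbb N^2$. If the language $\{b^er^j\mid(e,j)\in X\}$ is context-free, then $X$ is semilinear. It is therefore defined by a finite Boolean combination of linear inequalities and linear congruences in $e,j$ with integer coefficients.
\end{description}
Items 1--3 of Theorem~\ref{thm:main} need only the first result, and only for finite graphs. The third is used only for Theorem~\ref{thm:false}.

\section{Solving Pushdown Games}\label{sec:solve}

Fix a stair parity game $\mathcal G$ given by a DPDM $\mathcal M$, and let $\ell\geq1$ bound the lengths of the words written by its transitions. The finite game below, and the idea of keeping its vertices on a stack, are adapted from \cite{Wal,LMS}.

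\paragraph{A finite game.}
The parity game $\mathcal F$ has vertices $\vtx{q,w,R}$, where $q\in Q$, $R\subseteq Q$, and $w$ is a word over $\Gamma\cup\{\bot\}$ of length at most $\ell$. Informally, $w$ is the top part of the stack, and Player~0 has promised that the state will be in $R$ if this part is ever removed. The initial vertex is $v_{in}=\vtx{q_{in},\bot,\emptyset}$. There are three kinds of vertices.
\begin{itemize}
\item At an \emph{exit} $\vtx{q,\eps,R}$ the play ends, and Player~0 wins iff $q\in R$.
\item At a \emph{main vertex} $\vtx{q,A,R}$, where $A$ is a single symbol, the owner of $q$ picks a transition $qA\xrightarrow{a}q'w$ and moves to $\vtx{q',w,R}$.
\item At a \emph{split} $\vtx{q,Au,R}$, where $u\neq\eps$, Player~0 picks a set $S\subseteq Q$. From an auxiliary vertex recording the split and $S$, Player~1 then moves to $\vtx{q,A,S}$, or to $\vtx{r,u,R}$ for some $r\in S$.
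\end{itemize}
A main vertex has the priority of its state. All other vertices have priority $k$.

Let Player~$i$ be the winner of $\mathcal F$, with a positional winning strategy $\sigma$. Write $v\Rightarrow v'$ if $\sigma$ permits going from $v$ directly to $v'$, auxiliary vertices being skipped. A \emph{$\sigma$-path} is a $\Rightarrow$-path starting in $v_{in}$. The next lemma is the only place where it matters which player $i$ is.

\begin{lemma}\label{lem:set}
For every split $v=\vtx{q,Au,R}$ there is a set $S_v\subseteq Q$ such that $v\Rightarrow\vtx{q,A,S_v}$, and $v\Rightarrow\vtx{r,u,R}$ whenever the exit $\vtx{r,\eps,S_v}$ is won by Player~$i$.
\end{lemma}

\begin{proof}
If $i=0$, take the set that $\sigma$ picks at $v$. If $i=1$, take $S_v=\{r\mid v\not\Rightarrow\vtx{r,u,R}\}$. The second property then holds by definition. If Player~0 picks $S_v$, then $\sigma$ cannot reply with $\vtx{r,u,R}$ for any $r\in S_v$, so it replies with $\vtx{q,A,S_v}$.
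\end{proof}

\paragraph{From the finite game to a pushdown strategy.}
The states of the machine $\mathcal S$ are the main vertices, its stack symbols are the splits, and it starts in $v_{in}$. For each state $\vtx{q,A,R}$ and each transition $qA\xrightarrow{a}q'w$ of $\mathcal M$, it does the following in a single $a$-transition.
\begin{enumerate}
\item[(a)] If $w\ne\eps$, let $v=\vtx{q',w,R}$. If $w=\eps$, pop the top symbol, say $\vtx{p,Bu,R'}$, and let $v=\vtx{q',u,R'}$.
\item[(b)] If $v$ is a main vertex, go to state $v$. If $v$ is a split whose word begins with the symbol $C$, push $v$ and go to state $\vtx{q',C,S_v}$.
\end{enumerate}
In the states of Player~$i$, the machine prescribes the transition chosen by $\sigma$. It is deterministic because $\mathcal M$ is.

\begin{theorem}\label{thm:core}
The machine $\mathcal S$ realizes a winning strategy for Player~$i$ in the stair parity game $\mathcal G$.
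\end{theorem}

\begin{proof}
Consider a play in which Player~$i$ follows $\mathcal S$. Suppose that at some time $\mathcal S$ has state $\vtx{q,A,R_0}$ and stack $v_1\cdots v_d\bot$, where $v_j=\vtx{q_j,A_ju_j,R_j}$. We maintain a $\sigma$-path $\pi$ and the following invariant.
\begin{enumerate}
\item[(I1)] The configuration of $\mathcal G$ is $(q,Au_1\cdots u_d)$.
\item[(I2)] $R_{j-1}=S_{v_j}$ for $1\le j\le d$.
\item[(I3)] $\pi$ ends in $\vtx{q,A,R_0}$ and contains marked occurrences of $v_d,\dots,v_1$, in this order.
\end{enumerate}
Initially $d=0$ and $\pi=v_{in}$. Let $qA\xrightarrow{a}q'w$ be the next move. Whoever makes it, we have $\vtx{q,A,R_0}\Rightarrow\vtx{q',w,R_0}$.

If $w\neq\eps$, append $\vtx{q',w,R_0}$ to $\pi$. If $w=\eps$, then $A\ne\bot$, so $d\geq1$ by (I1). By (I2) and (I3), the exit $\vtx{q',\eps,S_{v_1}}$ lies on a $\sigma$-path, so it is won by Player~$i$. Lemma~\ref{lem:set} gives $v_1\Rightarrow\vtx{q',u_1,R_1}$. Delete everything after the marked occurrence of $v_1$, remove its mark, and append $\vtx{q',u_1,R_1}$.

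In both cases $\pi$ now ends in the vertex $v$ of (a). If $v$ is a split, mark it and append $\vtx{q',C,S_v}$, as Lemma~\ref{lem:set} allows. This restores the invariant.

If the play ends in a dead end, then $\pi$ ends in a dead end with the same owner, who must be Player~$1-i$. So let the play be infinite. The main vertex that ends $\pi$ at time $t$ is later deleted iff $d\ge1$ at that time and the symbol $v_1$ of that time is later popped. By (I1), the height in $\mathcal G$ is at least its value at time $t$ as long as this symbol remains on the stack, and it falls below that value when the symbol is popped. If $d=0$, the height is already minimal. Hence the main vertex of time $t$ is never deleted iff $t$ is a step.

The values of $\pi$ at the steps are therefore longer and longer prefixes of one infinite $\sigma$-path, whose main vertices are exactly those of the steps. This path is won by Player~$i$. Its other vertices have priority $k$, which exceeds all priorities of $\mathcal G$. So Player~$i$ wins the play under the stair parity condition.
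\end{proof}

\section{Proof of Theorems}\label{sec:proofs}

\subsubsection*{Parity Games}

To pass from a parity condition to a stair parity condition, we let every step report the least priority seen since the previous step. Such a conversion is stated without proof in \cite[Lemma~7]{Fri10}.

Given a parity game on $\mathcal M$, attach a number from $[k]$ to the state and a number from $[k+1]$ to each stack symbol other than $\bot$. The state $(q,m)$ has the owner of $q$ and priority $m$. The initial state is $(q_{in},\col(q_{in}))$. When the state carries $m$ and the top cell carries $n$, a transition $qA\xrightarrow{a}q'w$ updates the numbers as follows.
\begin{itemize}
\item If $w=\eps$, the new state carries $\min\{m,n,\col(q')\}$.
\item If $w\neq\eps$, the new state carries $\col(q')$, the old top cell carries $\min\{m,n\}$ (or nothing, if it is the bottom cell), and new cells carry $k$.
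\end{itemize}
Call the resulting DPDM $\mathcal M'$. Forgetting the numbers is a bijection between the plays on $\mathcal M'$ and those on $\mathcal M$. It preserves letters, owners and heights.

\begin{lemma}\label{lem:stair}
An infinite play on $\mathcal M$ satisfies the parity condition iff the corresponding play on $\mathcal M'$ satisfies the stair parity condition.
\end{lemma}

\begin{proof}
Imagine that at each time the state receives a token showing its priority in $\mathcal M$. In each move the state first hands all its tokens to the top cell. If that cell is popped, all its tokens go to the new state. The number attached to the state or to a cell is then the least priority among its tokens, or $k$ if it has none.

Let $s<t$ be consecutive steps. After the move at time $s$, all tokens of times up to $s$ lie in cells that are never popped. At each time strictly between $s$ and $t$ the height exceeds the height at $t$, since otherwise such a time of least height would be a step. So the tokens of these times are only handed to cells that are gone at time $t$. Thus at time $t$ the state holds exactly the tokens of the times $s+1,\dots,t$.

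The priorities of $\mathcal M'$ at the steps are therefore the minima of consecutive finite blocks of the priority sequence of $\mathcal M$. Passing to such minima does not change the least value that occurs infinitely often.
\end{proof}

So both games have the same winning strategies. Applying Theorem~\ref{thm:core} to $\mathcal M$ for a stair parity game, and to $\mathcal M'$ for a parity game, proves Theorem~\ref{thm:main}(1).

\subsubsection*{Visibly Games and Realtime Games}

The machine $\mathcal S$ needs no modification beyond discarding unused transitions. If $\mathcal M$ has no $\eps$-transitions, then neither do $\mathcal M'$ and $\mathcal S$. This proves Theorem~\ref{thm:main}(3).

Let $\mathcal M$ be visibly. In both $\mathcal M$ and $\mathcal M'$, a call has $|w|=2$, an internal letter has $|w|=1$, and a return has $w=\eps$ or $A=w=\bot$. Take $\ell=2$. On a call, $\mathcal S$ pushes one symbol, and on an internal letter it leaves its stack alone. In neither case does it inspect the stack. On a return with $w=\eps$ it pops one symbol and pushes none, because $|u|=1$ in (a). On a return with $A=\bot$ its own stack is $\bot$ by (I1), and stays so. Hence $\mathcal S$ is visibly, which proves Theorem~\ref{thm:main}(2).

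\subsubsection*{One-Counter Parity Games}

We combine B\"uchi's use of Ramsey's theorem \cite{Buc} with the crossing tables known from two-way automata \cite{She}.

We may assume that each transition changes the counter by at most one. Indeed, a larger increment can be spread over forced $\eps$-transitions through new states of priority $k$, which changes neither the letters nor the winner of any play.

Let Player~$i$ win with a positional strategy $\sigma$. Regard $\sigma$ as an infinite word $\sigma_0\sigma_1\cdots$ over a finite alphabet, where $\sigma_n$ lists the transitions chosen at counter value $n$. The same transitions are available at all positive values. So any sequence that starts with $\sigma_0$ and continues with letters $\sigma_n$, $n\ge1$, is again a positional strategy.

A \emph{block} $x=\sigma_m\cdots\sigma_{n-1}$, with $1\le m<n$, describes the permitted moves from the configurations with counter values $m,\dots,n-1$. An \emph{entry} of $x$ consists of a state and one of the two ends of the block. The \emph{type} of $x$ records, for each entry,
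\begin{enumerate}
\item[(T1)] all triples $(D,q,c)$ such that some permitted path from this entry first leaves the block in direction $D$ (up or down), arriving in state $q$, with $c$ the least priority seen inside the block;
\item[(T2)] whether some permitted play from this entry, infinite or ending in a dead end, stays inside the block and is lost by Player~$i$.
\end{enumerate}
There are finitely many types. Colour each pair $m<n$ by the type of its block. Ramsey's theorem gives a factorization $\sigma=ux_0x_1x_2\cdots$ with $u\neq\eps$ in which all $x_j$ have the same type.

\begin{lemma}
The positional strategy $\sigma'=ux_0x_0x_0\cdots$ is winning for Player~$i$.
\end{lemma}

\begin{proof}
Suppose that Player~$i$ loses a play consistent with $\sigma'$. Cut the play wherever it passes from one factor to another, and keep the pieces in $u$. Replace each piece that enters and leaves copy number $j$ of $x_0$ by a piece in $x_j$ with the same entry and the same triple (T1). If there is a last piece and it lies in copy number $j$ of $x_0$, then it is lost by Player~$i$; replace it by a losing piece in $x_j$ with the same entry, using (T2).

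The new pieces fit together to a play consistent with $\sigma$. This play either ends in a losing piece, or has infinitely many pieces with the same least priorities as before. In both cases Player~$i$ loses it, a contradiction.
\end{proof}

Let $N=|u|$. When the game is in $(q,n)$, the strategy machine keeps $q$, $\min\{n,N\}$ and $n\bmod|x_0|$ in its state, and $\max\{n-N,0\}$ in its counter. It can update these data with a zero test. Its state determines both the available transitions and the choice of $\sigma'$. This proves Theorem~\ref{thm:main}(4).

\subsubsection*{One-Counter Stair Parity Games}

We turn to Theorem~\ref{thm:false}. The game has states $s_0,s_1,s_2,x,p$, of which only $x$ belongs to Player~0. The priorities are $\col(s_j)=j$, $\col(x)=2$ and $\col(p)=3$. The play starts in $(s_2,0)$. For $j\in[3]$ and $n\ge0$ the moves are
\begin{align*}
(s_j,n)&\xrightarrow{c}(s_2,n+1), &
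(s_j,n+1)&\xrightarrow{r}(s_2,n), &
(s_j,n+1)&\xrightarrow{\ask}(x,n+1),\\
(x,n)&\xrightarrow{\no}(s_1,n+1), &
(x,n+1)&\xrightarrow{\yes}(p,n), &
(p,n)&\xrightarrow{c}(s_0,n+1).
\end{align*}
Say that a cell has \emph{colour} $j$ if the move that created it led to $s_j$, and that it is \emph{permanent} if it is never popped. The colours are not stored in the configuration. The answer $\yes$ replaces the top cell by one of colour~0, and $\no$ covers it with one of colour~1. The states $s_0$ and $s_1$ are entered only by creating a cell, and such a visit is a step iff that cell is permanent.

\paragraph{Player 0 wins.}
Let him answer $\no$ iff the top cell has colour~0. Then every cell of colour~1 lies directly on a cell of colour~0. So if priority~1 occurs at infinitely many steps, then so does priority~0. After a step at $(p,n)$, a cell of colour~0 is created. Either it is permanent, which gives a step in $s_0$, or it is popped by $r$, which gives a step at $(s_2,n)$. Hence the least priority seen at infinitely many steps is neither 1 nor 3.

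\paragraph{The shape of a winning strategy.}
Fix any winning strategy of Player~0. A \emph{history} $h$ is a finite play consistent with it that ends in some $(s_j,n)$ with $n>0$. We identify $h$ with its sequence of letters and put $\lev(h)=n$. The \emph{answer at $h$} is the strategy's reply to $h\,\ask$. For histories $h,h'$ write $h\preceq h'$ if $h$ is a prefix of $h'$ and no cell present at the end of $h$ is popped in the rest of $h'$. This relation is reflexive and transitive.

\begin{lemma}\label{lem:shape}
Let $h$ be a history.
\begin{enumerate}
\item There is $f\succeq h$ such that the answer is $\no$ at every $h'\succeq f$ with $\lev(h')=\lev(f)$.
\item There is $g\succeq h$ such that the answer is $\yes$ at every $h'\succeq g$ whose final stack has only cells of colour~2 above those of $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Suppose not, and put $h_0=hc$. Given $h_j\succeq h$ of level $\lev(h)+1$, choose $h'\succeq h_j$ of the same level with answer $\yes$, and put $h_{j+1}=h'\,\ask\,\yes\,c$. Again $h_{j+1}\succeq h$, with level $\lev(h)+1$. After $h$, the limit play never goes below counter value $\lev(h)$, and it returns to this value infinitely often, always in state $p$. So almost all steps have priority~3, and Player~0 loses, a contradiction.

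(2) Suppose not, and put $h_0=h$. Given $h_j\succeq h$, choose $h'\succeq h_j$ with answer $\no$ and with only cells of colour~2 above those of $h_j$. Put $h_{j+1}=h'\,\ask\,\no$. In the limit play, the permanent cells above those of $h$ have colours 1 and 2, and infinitely many have colour~1. Again Player~0 loses.
\end{proof}

Let $K,P\geq1$. Starting from the history $c$ and applying the two parts alternately, we obtain
\[
f_1\preceq g_1\preceq g_1c^P\preceq f_2\preceq g_2\preceq g_2c^P\preceq\dots\preceq f_K\preceq g_K\preceq g_Kc^P=:h.
\]
Let $H=\lev(h)$. For $1\le n\le H$ let $\beta(n)$ be the answer at $hr^{H-n}$. By Lemma~\ref{lem:shape}, for $1\le l\le K$,
\[
\beta(\lev(f_l))=\no,\qquad \beta(n)=\yes\quad\text{for }\lev(g_l)\le n\le\lev(g_l)+P.
\]
It follows that the $K$ intervals $I_l=[\lev(f_l),\lev(g_l)+P]$ are disjoint. Each contains a $\no$ and $P$ consecutive answers $\yes$. Hence
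\begin{equation}\label{eq:aper}
\text{on none of $I_1,\dots,I_K$ is $\beta(n)$ a function of $n\bmod P$.}
\end{equation}

\paragraph{One counter does not suffice.}
Suppose that the strategy is a deterministic one-counter strategy, and consider its transducer or its acceptor $\mathcal A_{\no}$. For each state $z$ of this machine, let $X_z$ be the set of pairs $(e,j)$ such that the machine, started in $(z,e)$, answers $\no$ on $r^j\,\ask$. The language $\{b^er^j\mid(e,j)\in X_z\}$ is context-free: a pushdown automaton can load $e$ while reading $b^e$, and then simulate the machine, including its $\eps$-transitions. So each $X_z$ is defined by a Boolean combination of linear inequalities and congruences. Let $K$ exceed the total number of these inequalities, and let $P\ge1$ be a common multiple of all the moduli.

Construct $h$ for these $K$ and $P$, and let $(z,e)$ be the configuration of the machine just after the last letter of $h$. Then $\beta(n)=\no$ iff $(e,H-n)\in X_z$. As $n$ grows, each inequality changes its truth value at most once. So on some $I_l$ all inequalities are constant, and there $\beta(n)$ depends only on $n\bmod P$. This contradicts \eqref{eq:aper} and proves Theorem~\ref{thm:false}.

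\begin{remark}\upshape
No positional strategy wins this game. By Lemma~\ref{lem:shape}, it would answer $\yes$ at all large counter values and $\no$ at arbitrarily large ones. This locates the gap in \cite[Section~4]{Fri10}: the strategy trees used there represent positional strategies, and they are carried over unchanged from the parity condition to the stair condition. We claim no novelty for the fact that stair parity games can require memory, which we believe goes back to \cite{LMS}.
\end{remark}

\subsubsection*{Blind One-Counter and Visibly One-Counter Games}

For Theorem~\ref{thm:blind} we merge the ideas of the two examples in \cite{Fri10}. The letter $c$ increments the counter. The letter $r$ decrements it and is unavailable at $0$. The letters $a,b_0,b_1$ leave it unchanged. The initial state $s$ belongs to Player~1, the state $x$ belongs to Player~0, and both have priority~0. For $j\in[2]$ and $l\in[3]$ there is a state $t_{j,l}$ of Player~$j$, with priority $j$ if $l=0$ and $1-j$ otherwise. The transitions are
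\[
s\xrightarrow{c,\,r}s,\qquad s\xrightarrow{a}x,\qquad x\xrightarrow{b_j}t_{j,2}\xrightarrow{r}t_{j,1}\xrightarrow{r}t_{j,0},\qquad t_{j,l}\xrightarrow{a}t_{j,l}.
\]
This machine is blind and visibly. Every play eventually stays in one state, so the two winning conditions agree. From $(t_{j,2},n)$, Player~$j$ wins iff $n\geq2$. Thus Player~0 wins the game, and at $(x,n)$ he has to play $b_0$ if $n\geq2$ and $b_1$ otherwise.

Suppose that a blind or a visibly one-counter strategy wins. Consider its transducer or its acceptor $\mathcal A_{b_1}$, which answers $b_1$ on $c^nr^{n-1}a$ for all $n\geq1$. Let $(z_n,e_n)$ be its configuration just after $c^n$. Some state recurs infinitely often, and natural numbers cannot decrease forever. So there are $n<n'$ with $z_n=z_{n'}$ and $e_n\le e_{n'}$.

The computation from $(z_n,e_n)$ that answers $b_1$ on $r^{n-1}a$ can be repeated from $(z_{n'},e_{n'})$. For a blind machine this holds by definition. For a visibly machine it holds because $e_n=n$, so the counter stays positive throughout. Hence the strategy answers $b_1$ on $c^{n'}r^{n-1}a$, where the counter of the game is $n'-n+1\geq2$. This contradiction proves Theorem~\ref{thm:blind}.

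\section{Conclusion}

For deterministic general, visibly and realtime machines, a strategy of the same format as the game comes directly from a positional strategy in one finite game, for either player and either winning condition. These formats allow the strategy to store extra information in its stack cells.

The one-counter format does not allow this, and here the two winning conditions differ. Under the parity condition the winner needs no information beyond the current configuration, and Ramsey's theorem makes his choices ultimately periodic. Under the stair parity condition he may need to remember how the cells were created. In our example two stack symbols suffice for this, and one does not. Any general criterion for the transfer of formats, such as the one sought in \cite{Fri10}, must therefore distinguish the two conditions if it is to cover one-counter parity games.

\end{document}
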